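# The sharp delay threshold for a regularized fluid–structure interaction model with a convex solid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar Stokes–wave model with a delayed velocity term and a Kelvin–Voigt regularization of strength $\varepsilon$ is considered. The largest delay coefficient that the model tolerates is determined as $\varepsilon\to0$. The solid is assumed to be smooth with positive curvature, to have the Pompeiu property and to satisfy a nondegeneracy condition on billiard paths. All noncircular ellipses qualify. The threshold is asymptotic to $(12\pi^2\varepsilon/L^2)^{1/3}$, where $L$ is the perimeter of the solid. Below it, volume-preserving solutions decay exponentially, and the energy is bounded uniformly in $\varepsilon$, the delay and the time horizon. Above it, no such bound exists, and a relatively small rank-two change of the coefficient produces exponential growth.

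*Keywords:* fluid–structure interaction; delay; parabolic regularization; stability radius; whispering gallery modes.

## 1. Introduction

This paper is concerned with the amount of delayed feedback that an immersed elastic body can absorb. Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with boundary $\Gamma_f$. The solid occupies a convex domain $\Omega_s\Subset\Omega$, whose boundary $\Gamma_s$ is $C^\infty$, with curvature $\kappa>0$, length $L$ and outward normal $\nu$. The fluid occupies $\Omega_f=\Omega\setminus\overline{\Omega}_s$. We study

$$
\begin{cases}
u_t-\Delta u+\nabla p=0,\quad \operatorname{div}u=0&\text{in }(0,\infty)\times\Omega_f,\\
w_{tt}-\Delta w-\varepsilon\Delta w_t+w+Bw_t(\cdot-r)=0&\text{in }(0,\infty)\times\Omega_s,\\
u=0&\text{on }(0,\infty)\times\Gamma_f,\\
u=w_t,\quad \partial_\nu w+\varepsilon\partial_\nu w_t-\partial_\nu u+p\nu=0&\text{on }(0,\infty)\times\Gamma_s,\\
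w_t=z_0&\text{in }(-r,0)\times\Omega_s,
\end{cases}\tag{1.1}
$$

where $\varepsilon,r>0$ and $B$ is a real bounded operator on $L^2(\Omega_s)^2$.

For $B=\mu I$ this is the regularized state equation of Peralta & Kunisch (2020), without control. They use $\varepsilon$ as a tool for numerical analysis on a finite horizon and show convergence as $\varepsilon\to0$. Delay can supply energy to a wave equation (Nicaise & Pignotti, 2006), so the regularization also affects the long-time dynamics. We ask how large $\mu$ can be, for small $\varepsilon$, before the energy estimate ceases to be uniform in the horizon.

Peralta (2016) proved stability of a delayed fluid–structure model in which a frictional damping competes with the delay term. Nicaise & Pignotti (2014) showed that a damped second-order equation remains exponentially stable under a sufficiently small operator-valued delay term. For (1.1), a direct energy argument gives stability when $\|B\|\le c\varepsilon$. This condition gains nothing from the viscous dissipation at high frequencies.

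The dissipation of waves through a parabolic medium has been quantified for heat–wave systems (Duyckaerts, 2007; Avalos *et al.*, 2016; Batty *et al.*, 2016). Those results concern orders of decay. For the Stokes system, the pressure also permits undamped vibrations of special bodies such as the disc (Avalos & Triggiani, 2007; Disser & Luckas, 2022).

Under two geometric hypotheses, (H1) and (H2) below, we show that the threshold is asymptotic to

$$
\mu_*(\varepsilon)=\Big(\frac{12\pi^2\varepsilon}{L^2}\Big)^{1/3}=\min_{\omega>0}\Big(\frac{\gamma}{\omega}+\varepsilon\omega^2\Big),\qquad \gamma=\frac{4\pi}{3L}.\tag{1.2}
$$

It does not depend on the container or on $r$, and it depends on the solid only through its perimeter. A vibration of high frequency $\omega$ loses energy at the relative rate $\varepsilon\omega^2$ in the solid. Our main estimate says that it loses energy to the fluid at an asymptotic rate of at least $\gamma/\omega$. Circularly polarized whispering gallery waves attain this rate.

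The description of decay rates by averages along billiard paths is known for scalar boundary problems; see Galkowski (2019) and the references therein. Here the damping is matrix valued, has size $1/\omega$, and degenerates at normal incidence, and we compute the minimal average. The computation was suggested by the 'DNA inequality' for the mean curvature of a closed curve inside a convex curve (Lagarias & Richardson, 1997; Nazarov & Petrov, 2008). We prove the variant that we need directly.

One limitation should be stated. For $B=\mu I$ above the threshold, we prove that the energy amplification is unbounded as $\varepsilon\to0$. We obtain an unstable eigenvalue only after a rank-two change of $B$ of size $o(|\mu|)$.

The paper is organized as follows. Section 2 states the main theorem and reduces stability to a frequency estimate. Section 3 describes the boundary layer in the fluid, and Section 4 proves the sharp dissipation bound. The two parts of the main theorem are established in Sections 5 and 6. Examples are given in Section 7.

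## 2. Analysis of the state equation

### 2.1 Weak formulation and main result

We write $\|\cdot\|_O$ and $\|\cdot\|_{k,O}$ for the norms of $L^2(O)$ and $H^k(O)$. Inner products are linear in the first argument. Let

$$
V=\{\xi\in H_0^1(\Omega)^2:\operatorname{div}\xi=0\text{ in }\Omega_f\}.
$$

The restrictions of $\xi\in V$ to $\Omega_f$ and $\Omega_s$ are denoted by $u$ and $v$. Since $\Omega_f$ is connected, there is a bounded linear extension operator $\mathcal R$ from $\{v\in H^1(\Omega_s)^2:\int_{\Gamma_s}v\cdot\nu=0\}$ into $V$. Put

$$
a_\varepsilon(\xi,\varphi)=(\nabla\xi,\nabla\varphi)_{\Omega_f}+\varepsilon(\nabla\xi,\nabla\varphi)_{\Omega_s},\qquad a_s(w,\varphi)=(w,\varphi)_{1,\Omega_s}.
$$

The weak form of (1.1) is

$$
\langle\xi_t,\varphi\rangle+a_\varepsilon(\xi,\varphi)+a_s(w,\varphi)=(F,\varphi)_{\Omega_s}\quad\forall\varphi\in V,\qquad w_t=v,\tag{2.1}
$$

with $F=-Bv(\cdot-r)$. We take $\xi(0)$ in the $L^2$-closure of $V$, $w(0)\in H^1(\Omega_s)^2$ and $z_0$ square integrable. The Galerkin method and successive substitution give a unique solution with $\xi\in L^2_{\rm loc}(V)\cap H^1_{\rm loc}(V')$, as in Peralta & Kunisch (2020, Theorem 2.12). The energy $E=\|\xi\|_\Omega^2+\|w\|_{1,\Omega_s}^2$ satisfies

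$$
E'+2a_\varepsilon(\xi,\xi)=2(F,v)_{\Omega_s}.\tag{2.2}
$$

Let $\mathcal E(t)=E(t)+\int_{t-r}^t\|v\|_{\Omega_s}^2$, and define the *amplification*

$$
M(\varepsilon,r,B)=\sup\{E(t):t\ge0,\ \mathcal E(0)\le1\}.
$$

The quantity $\int_{\Gamma_s}w\cdot\nu$ is conserved. We call (1.1) *exponentially stable* if $\mathcal E(t)\le Ce^{-ct}\mathcal E(0)$, with $c>0$, for all data for which this quantity vanishes.

Our first hypothesis is the Pompeiu property, in the form due to Brown *et al.* (1973).

**(H1)** The Fourier transform of the indicator function of $\Omega_s$ does not vanish identically on any circle centered at the origin.

For the second, parametrize $\Gamma_s$ counterclockwise by arclength $s$. Let $\beta$ be the billiard map on $\Gamma_s\times(-1,1)$, where the second coordinate $\sigma$ is the tangential component of the unit velocity. Put $\mathcal N=\{\sigma=0\}$.

A *normal path* is an orbit segment $q_0,\dots,q_j$, $j\ge1$, that meets $\mathcal N$ exactly at its two ends. Its *weight* is $\sum_{i=1}^{j-1}\tan\alpha_i$, where $|\sigma_i|=\cos\alpha_i$ and $0<\alpha_i<\pi/2$. It is *nondegenerate* if $\beta^j(\mathcal N)$ and $\mathcal N$ are transversal at $q_j$.

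**(H2)** Every normal path of weight less than $4$ is nondegenerate.

**Theorem 2.1** (i) *Assume (H1) and (H2), and let $0<\theta<1$. There is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, every $r>0$ and every $B$ with $\|B\|\le\theta\mu_*(\varepsilon)$, system (1.1) is exponentially stable and*

$$M(\varepsilon,r,B)\le36(1-\theta)^{-2}.$$

(ii) *Fix $r>0$ and $\theta>1$, and let $\mu_\varepsilon$ be a bounded real family with $|\mu_\varepsilon|\ge\theta\mu_*(\varepsilon)$. Then $M(\varepsilon,r,\mu_\varepsilon I)\to\infty$ as $\varepsilon\to0$. Moreover, for small $\varepsilon$ there are real operators $K_\varepsilon$ of rank at most two, with $\|K_\varepsilon\|=o(|\mu_\varepsilon|)$, such that (1.1) with $B=\mu_\varepsilon I+K_\varepsilon$ has an exponentially growing solution. This part needs neither (H1) nor (H2).*

The *stability radius* $\mu_c(\varepsilon,r)$ is the supremum of those $c$ for which (1.1) is exponentially stable whenever $\|B\|\le c$. The theorem has the following immediate consequence.

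**Corollary 2.2** *Under (H1) and (H2), for every $r>0$,*

$$\lim_{\varepsilon\to0}\varepsilon^{-1/3}\mu_c(\varepsilon,r)=(12\pi^2/L^2)^{1/3}.$$

### 2.2 Reduction to a frequency estimate

For $\operatorname{Re}\lambda\ge0$, $\lambda\neq0$, define on the complexification of $V$

$$
A_\lambda(\xi,\varphi)=\lambda(\xi,\varphi)_\Omega+a_\varepsilon(\xi,\varphi)+\lambda^{-1}a_s(\xi,\varphi).
$$

This form has a coercive real part. Let $G_\varepsilon$ be the supremum of $\|v\|_{\Omega_s}/\|F\|_{\Omega_s}$ over all $\omega>0$ and all solutions of

$$
A_{i\omega}(\xi,\varphi)=(F,\varphi)_{\Omega_s}\quad\forall\varphi\in V.\tag{2.3}
$$

The Poincaré inequality gives $G_\varepsilon\le C/\varepsilon$ for $\varepsilon\le1$. The next result is a small-gain argument (compare Hinrichsen & Pritchard, 1986), with attention paid to the constants.

**Lemma 2.3** *If $\|B\|\le1$ and $\|B\|G_\varepsilon\le\theta<1$, then $M\le9(1-\theta)^{-2}$ and (1.1) is exponentially stable.*

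*Proof.* Write $|\cdot|$ for the norm of $L^2(0,T;L^2(\Omega_s))$. Let $(\xi^F,w^F)$ solve (2.1) with zero data and a source $F$ extended by zero beyond $T$. By (2.2), $\xi^F\in L^2(0,\infty;V)$. Plancherel's theorem gives $|v^F|\le G_\varepsilon|F|$, and (2.2) then gives $E^F(T)\le2G_\varepsilon|F|^2$.

Let $(\xi^0,w^0)$ solve (2.1) with $F=0$ and the given initial state. Differentiating $(\xi^0(t),\xi^F(T-t))_\Omega-a_s(w^0(t),w^F(T-t))$ yields

$$
\int_0^T(F(T-t),v^0(t))_{\Omega_s}\,dt=(\xi(0),\xi^F(T))_\Omega-a_s(w(0),w^F(T)).
$$

Since $F$ is arbitrary, $|v^0|^2\le2G_\varepsilon E(0)$.

For the solution of (1.1), superposition gives

$$|v|\le(2G_\varepsilon E(0))^{1/2}+\theta(|v|+\|z_0\|).$$

Hence, by (2.2),

$$
E(T)+2\int_0^Ta_\varepsilon(\xi,\xi)\,dt\le E(0)+2\|B\|(|v|+\|z_0\|)^2\le\frac{9\,\mathcal E(0)}{(1-\theta)^2}.
$$

If $\int_{\Gamma_s}w\cdot\nu=0$, test (2.1) with $\mathcal Rw$ and integrate by parts in time. The last estimate then bounds $\int_0^\infty\|w\|_{1,\Omega_s}^2$ by $C\mathcal E(0)$, with $C$ depending on $\varepsilon$ and $r$. Thus $\int_0^\infty\mathcal E\le C\mathcal E(0)$. Also $\mathcal E(t)\le C\mathcal E(t')$ for $t'\le t$. It follows that $t\mathcal E(t)\le C\mathcal E(0)$, and iteration gives exponential decay. □

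## 3. The boundary layer in the fluid

Write $\nu=(\cos\vartheta,\sin\vartheta)$ and $\tau=J\nu$, where $J$ is the rotation by $\pi/2$. Near $\Gamma_s$ we use the coordinates $x(s)+y\nu(s)$, and $\chi(y)$ denotes a cutoff equal to $1$ near $y=0$. Let $D=-i\partial_s$, whose eigenvalues are $k\in(2\pi/L)\mathbb Z$.

A field on $\Gamma_s$ is decomposed as $b=b_\nu\nu+b_\tau\tau=b_+\mathbf n_++b_-\mathbf n_-$, where

$$
\mathbf n_\pm=\frac{\nu\pm i\tau}{\sqrt2}=e^{\mp i\vartheta}\mathbf e_\pm,\qquad \mathbf e_\pm=\frac{(1,\pm i)}{\sqrt2}.
$$

Set $Z_\pm(k)=2|k|\pm k$. If $b_\nu$ and $b_\tau$ are trigonometric polynomials with mean zero, define in $\Omega_f$

$$
\mathcal Lb=J\nabla(\chi\Psi),\qquad \Psi=\sum_{k\ne0}\Big(\frac ik\,b_{\nu,k}(1+|k|y)+b_{\tau,k}\,y\Big)e^{iks-|k|y}.
$$

This field is divergence free and has trace $b$ on $\Gamma_s$. Any $H^1$ extension of it to $\Omega_s$ belongs to $V$.

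**Lemma 3.1** *We have $\|\nabla\mathcal Lb\|_{\Omega_f}\le C\|b\|_{1/2,\Gamma_s}$ and, for $\varphi\in V$,*

$$
|(\mathcal Lb,\varphi)_{\Omega_f}|\le C\|b\|_{-3/2,\Gamma_s}\|\nabla\varphi\|_{\Omega_f},\tag{3.1}
$$

$$
\Big|(\nabla\mathcal Lb,\nabla\varphi)_{\Omega_f}-\sum_\pm(Z_\pm(D)b_\pm,\varphi_\pm)_{\Gamma_s}\Big|\le C\|b\|_{-1/2,\Gamma_s}\|\nabla\varphi\|_{\Omega_f}.\tag{3.2}
$$

*Proof.* The first estimate follows from Parseval's identity. For a smooth function $c$ supported in the collar, one integration by parts in $s$ gives

$$
\Big|\Big(c\sum_{k\neq0}|k|t_k(|k|y)^je^{iks-|k|y},\varphi\Big)_{\Omega_f}\Big|\le C\Big(\sum_{k\neq0}\frac{|t_k|^2}{|k|}\Big)^{1/2}\|\varphi\|_{1,\Omega_f}.\tag{3.3}
$$

Taking $|t_k|\le C|b_k|/|k|$ proves (3.1).

The field $(U_\nu,U_\tau)=(-\Psi_s,\Psi_y)$ solves the flat stationary Stokes equations in the variables $(y,s)$, with pressure

$$Q=\sum_k(2|k|b_{\nu,k}-2ikb_{\tau,k})e^{iks-|k|y}.$$

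Its traction $(-\partial_yU_\nu+Q,-\partial_yU_\tau)$ at $y=0$ has Fourier coefficients

$$
(2|k|b_{\nu,k}-ikb_{\tau,k},\ \ ikb_{\nu,k}+2|k|b_{\tau,k}).
$$

This multiplier has eigenvectors $(1,\pm i)$ and eigenvalues $Z_\pm(k)$.

In the curved collar, $\nabla=\nu\partial_y+(1+\kappa y)^{-1}\tau\partial_s$. Every error in the Stokes equations therefore has one derivative less or an extra factor $y$. So $-\Delta\mathcal Lb+\nabla(\chi Q)$ is a finite sum of terms of the form in (3.3), with $|t_k|\le C|b_k|$. The true traction differs from the flat one by $\kappa b_\nu\nu$. Green's formula and $\operatorname{div}\varphi=0$ give (3.2). □

## 4. Dissipation at high frequencies

The aim of this section is the following estimate, which also covers $\varepsilon=0$.

**Theorem 4.1** *Assume (H2). Consider a sequence of solutions of (2.3) such that*

$$h:=1/\omega\to0,\qquad 0\le\varepsilon\le Ch^3,\qquad \|v\|_{\Omega_s}=1,\qquad\|F\|_{\Omega_s}\le Ch.$$

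*Then $\liminf\omega\|\nabla u\|_{\Omega_f}^2\ge\gamma$.*

We pass to a subsequence realizing the lower limit. The space $H_h^N$ is $H^N$ with each derivative weighted by $h$. We use the semiclassical calculus of Zworski (2012), including defect measures, composition of Fourier integral operators and Egorov's theorem.

Place the origin at the midpoint of two points that bisect the length of $\Gamma_s$. The support function $H=x\cdot\nu$, regarded as a function of $\vartheta$, has mean $\rho=L/(2\pi)$ and satisfies

$$
0<H\le L/4=\pi\rho/2.\tag{4.1}
$$

Put $\mathcal P=h(\Delta+\omega^2)$. For $\phi\in H^2\cap H_0^1(\Omega_s)$, the identities of Green and Rellich read

$$
\begin{aligned}
\|h\nabla\phi\|_{\Omega_s}^2&=\|\phi\|_{\Omega_s}^2-h(\mathcal P\phi,\phi)_{\Omega_s},\\
\int_{\Gamma_s}H|h\partial_\nu\phi|^2&=2\|\phi\|_{\Omega_s}^2+2\operatorname{Re}(\mathcal P\phi,x\cdot h\nabla\phi)_{\Omega_s}.
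\end{aligned}\tag{4.2}
$$

In particular, $\|h\partial_\nu\phi\|_{\Gamma_s}\le C(\|\phi\|_{\Omega_s}+\|\mathcal P\phi\|_{\Omega_s})$.

### 4.1 Reduction to a clamped solid

**Lemma 4.2** *We have $\|\nabla u\|_{\Omega_f}\le Ch^{1/2}$ and $\|u\|_{\Omega_f}\le Ch^{3/4}$. There are smooth fields $\tilde v$ vanishing on $\Gamma_s$ such that, for every $N$,*

$$
\|\tilde v\|_{\Omega_s}\to1,\qquad\|\tilde v\|_{H_h^N}=O(1),\qquad\|\mathcal P\tilde v\|_{H_h^N}\to0.
$$

*Moreover, $f=h\partial_\nu\tilde v$ satisfies*

$$
i\omega(u,\varphi)_{\Omega_f}+(\nabla u,\nabla\varphi)_{\Omega_f}=i(f,\varphi)_{\Gamma_s}+o(1)\tag{4.3}
$$

*for every sequence $\varphi\in V$ whose traces are bounded in $H_h^1(\Gamma_s)$.*

*Proof.* The real part of (2.3) with $\varphi=\xi$ gives the first bound. In the solid,

$$
(1+i\varepsilon\omega)(\Delta+\omega^2)v=(1+i\varepsilon\omega^3)v-i\omega F,
$$

so $\|\mathcal Pv\|_{\Omega_s}\le Ch$. Integration by parts gives

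$$
i\omega(u,\varphi)_{\Omega_f}+(\nabla u,\nabla\varphi)_{\Omega_f}=i(1+i\varepsilon\omega)\langle h\partial_\nu v,\varphi\rangle.\tag{4.4}
$$

For a trace $b$, let $b^\flat$ be its extension solving $\Delta b^\flat=\omega^2b^\flat$ in $\Omega_s$. This extension minimizes $[\phi]^2=\|\nabla\phi\|_{\Omega_s}^2+\omega^2\|\phi\|_{\Omega_s}^2$. Comparison with $\chi(y)e^{y\sqrt{D^2+\omega^2}}b$ shows that

$$
[b^\flat]^2\le C(\|b\|_{1/2,\Gamma_s}^2+\omega\|b\|_{\Gamma_s}^2).\tag{4.5}
$$

Green's formula gives $|\langle\partial_\nu v^\flat,\varphi\rangle|\le[v^\flat][\varphi^\flat]$.

Since $v=u$ on $\Gamma_s$, we have $[v^\flat]\le C$. The field $v^0=v-v^\flat$ vanishes on $\Gamma_s$ and satisfies

$$\|\mathcal Pv^0\|_{\Omega_s}\le C(h+[v^\flat]).$$

By (4.2), $h\partial_\nu v^0$ is bounded in $L^2(\Gamma_s)$. Taking $\varphi=\xi$ in (4.4) now yields

$$
\omega\|u\|_{\Omega_f}^2\le C(\|u\|_{\Gamma_s}+h)\le Ch^{1/2}.
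$$

Thus $\|u\|_{\Gamma_s}^2\le C\|u\|_{\Omega_f}\|u\|_{1,\Omega_f}\le Ch^{5/4}$. Returning to (4.5), we obtain $[v^\flat]+\|\mathcal Pv^0\|_{\Omega_s}\le Ch^{1/8}$.

Let $\tilde v$ be the spectral projection of $v^0$ onto $\{|\mathcal P|\le h^{1/16}\}$, for the Dirichlet realization of $\mathcal P$. Then $v^0-\tilde v$ and $\mathcal P(v^0-\tilde v)$ tend to zero in $L^2$. By (4.2), $h\partial_\nu(v^0-\tilde v)\to0$ in $L^2(\Gamma_s)$. Elliptic regularity on the range of the projection gives the $H_h^N$ bounds. Finally, the admissible test functions satisfy $[\varphi^\flat]\le Ch^{-1/2}$, so (4.3) follows from (4.4). □

### 4.2 Boundary measures

The tangential operator $(\chi hD)^N$ preserves the Dirichlet condition. Its commutator with $\mathcal P$ is a semiclassical differential operator with bounded coefficients. Applying (4.2) to $(\chi hD)^N\tilde v$ shows that $f$ is bounded in every $H_h^N(\Gamma_s)$.

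After taking a subsequence, there are finite measures $m_\pm$ on $T^*\Gamma_s$ such that

$$
(\operatorname{Op}_h(a)f_\pm,f_\pm)_{\Gamma_s}\to\int a\,dm_\pm
$$

for symbols $a$ of polynomial growth. These are also the measures of the components of $f$ along the constant vectors $\mathbf e_\pm$, which differ from $f_\pm$ by a smooth unimodular factor.

Set $\eta=\sqrt{1-\sigma^2}$. For a polynomial $P$ on $\mathbb R^2$, let

$$
P^\sharp(s,\sigma)=\frac{P(\sigma\tau+\eta\nu)-P(\sigma\tau-\eta\nu)}{2\eta},
$$

which is a polynomial in $\sigma$. The next lemma adapts ideas of Gérard & Leichtnam (1993) and Hassell & Zelditch (2004) for Dirichlet eigenfunctions.

**Lemma 4.3** *The measures $m_\pm$ have the following properties.*

(a) *They are supported in $\{|\sigma|\le1\}$, and $\int H\,d(m_++m_-)=2$.*

(b) *$\int P^\sharp dm_\pm=0$ for every polynomial $P$.*

(c) *The measures $\tilde m_\pm=\eta^{-1}m_\pm$ on $\{|\sigma|<1\}$ are invariant under $\beta$.*

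*Proof.* The integral in (a) is given by (4.2). In the rest of the proof, $\tilde v$ and $f$ stand for their scalar components along $\mathbf e_+$ or $\mathbf e_-$.

Let $a\in C_0^\infty(\{|\sigma|>1\})$ and $\phi=\chi(y)a(hD)\tilde v$. If the collar is thin enough, then $\|h\nabla\phi\|_{\Omega_s}^2\ge(1+c)\|\phi\|_{\Omega_s}^2$ for some $c>0$. Also $\mathcal P\phi=O(1)$. The first identity in (4.2) gives $\phi=O(h)$ in $H_h^1$, and the second gives $a(hD)f\to0$. This proves (a).

For (b), put $t_j=(-ih\partial_y)^j\tilde v|_{\Gamma_s}$, so that $t_0=0$ and $t_1=-if$. Differentiate $(h^2\Delta+1)\tilde v=h\mathcal P\tilde v$ and take traces. By induction,

$$
t_{j+2}=(1-(hD)^2)t_j+O(h^{1/2})\quad\text{in every }H_h^N(\Gamma_s).
$$

Therefore $\phi=P(-ih\nabla)\tilde v$ has trace $-i\operatorname{Op}_h(P^\sharp)f+o(1)$. Since $P(-ih\nabla)$ commutes with $\mathcal P$,

$$
(f,\phi)_{\Gamma_s}=(\mathcal P\tilde v,\phi)_{\Omega_s}-(\tilde v,\mathcal P\phi)_{\Omega_s}\to0.
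$$

For (c), let $e(t)=(\cos t,\sin t)$ and

$$
\mathcal Ff(t)=(2\pi h)^{-1/2}\int_{\Gamma_s}e^{-ix\cdot e(t)/h}f\,ds.
$$

By Green's formula, the integral is the Fourier transform of $\mathcal P\tilde v$, extended by zero, evaluated at $\omega e(t)$. This transform tends to zero in $H^1(\mathbb R^2)$. The trace theorem on the circle of radius $\omega$, whose constant is uniform for $\omega\ge1$, gives $\|\mathcal Ff\|_{L^2(dt)}\to0$.

Identify $(t,-x\cdot e'(t))\in T^*S^1$ with the oriented line through $x$ in direction $e(t)$. Fix a compact set of lines that meet $\Omega_s$. At their intersections with $\Gamma_s$, the quantity $\nu\cdot e$ is bounded away from zero. A partition of unity in $\nu\cdot e$ splits $\mathcal F$, microlocally over this set, into $\mathcal F_++\mathcal F_-$. The remaining piece is $O(h^\infty)$ by nonstationary phase.

The mixed derivative of the phase is $-\nu\cdot e$. Hence $\mathcal F_\pm$ are elliptic Fourier integral operators of order zero. Their canonical maps $\ell_\pm$ send $(s,\sigma)$ to the line through $x(s)$ in direction $\sigma\tau\pm\eta\nu$, and the symbol of $\mathcal F_\pm^*\mathcal F_\pm$ is $1/\eta$. For $a$ supported in the chosen set,

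$$
\operatorname{Op}_h(a)(\mathcal F_+f+\mathcal F_-f)\to0.\tag{4.6}
$$

Taking norms and using Egorov's theorem gives $\int|a\circ\ell_+|^2d\tilde m=\int|a\circ\ell_-|^2d\tilde m$, where $\tilde m$ is $\tilde m_+$ or $\tilde m_-$. Since $\beta=\ell_+^{-1}\ell_-$, this is (c). □

### 4.3 Normal incidence

At normal incidence the pressure can balance the traction with little dissipation, so this case requires a separate argument.

A normal path $q_0,\dots,q_j$ is retraced after it reaches $q_j$. It thus generates an orbit of period $2j$, which contains $q_0$, $q_j$ and the points $(s_i,\pm\sigma_i)$ for $0<i<j$. Let $\mathcal O$ be the union of all these orbits.

**Lemma 4.4** *We have $m_\pm(\mathcal N\setminus\mathcal O)=0$. The union of the orbits generated by nondegenerate normal paths is also $m_\pm$-null.*

*Proof.* Let $m$ be either measure.

*Step 1: recurrence.* Near the boundary of the billiard annulus, $\eta\circ\beta=\eta+O(\eta^2)$. Hence $1/(\eta\circ\beta)\le1/\eta+C$ everywhere, and $\sum_j\eta\circ\beta^j=\infty$ along every orbit (compare Halpern, 1977). The forward images of $\mathcal N\setminus\mathcal O$ are pairwise disjoint. By invariance,

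$$
\int_{\mathcal N\setminus\mathcal O}\sum_{j\geq0}\eta\circ\beta^j\,d\tilde m\le\int\eta\,d\tilde m<\infty.
$$

This proves the first assertion.

*Step 2: the traction near $\mathcal N$.* Write $f=g\nu+f^1$, where $g$ is the part of $f_\nu$ with frequencies $|k|\le\omega^{2/5}$. Fix $0<\delta<1$.

Let $b$ be the part of $f_\tau$ with $|k|\le\delta\omega$, and test (4.3) with $\varphi=J\nabla\big(b(s)\,y\,\chi(\delta\omega y)\big)$. Its trace is $b\tau$, and

$$\|\varphi\|_{\Omega_f}\le C(\delta\omega)^{-1/2},\qquad \|\nabla\varphi\|_{\Omega_f}\le C(\delta\omega)^{1/2}.$$

Lemma 4.2 gives $\|b\|_{\Gamma_s}^2\le C\delta^{1/2}+o(1)$.

Next let $b$ be the part of $f_\nu$ with $\omega^{2/5}<|k|\le\delta\omega$, and take $\varphi=\mathcal L(b\nu)$. By (3.1), the inertial term in (4.3) is $O(\omega\cdot\omega^{-3/5}\cdot\omega^{-1/2})=o(1)$. The same bound for $b$ follows.

Consequently, after taking a further subsequence, the semiclassical measures of the components of $f^1$ give no mass to $\mathcal N$.

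*Step 3: absence of atoms.* Let $q_0,\dots,q_j$ be nondegenerate, and take scalar components along $\mathbf e_\pm$. Invert $\mathcal F_+$ microlocally in (4.6) and iterate. This gives a Fourier integral operator $W$ of order zero, associated with $\beta^j$ near $q_0$, such that $f=Wf+o(1)$ microlocally near $q_j$.

Choose symbols $0\le a_\delta\le1$ with $a_\delta(q_j)=1$ and supports shrinking to $q_j$. Then

$$
m(\{q_j\})\le\lim_{h\to0}(\operatorname{Op}_h(a_\delta)Wf,f)_{\Gamma_s}.
$$

Insert $f=g\nu+f^1$. By Step 2 and Egorov's theorem, the terms containing $f^1$ tend to zero when $h\to0$ and then $\delta\to0$. The remaining term is $(W_\delta g,g)_{\Gamma_s}$, where $W_\delta$ is again of order zero and associated with $\beta^j$ near $q_0$.

By transversality, the incoming and outgoing momenta $(\sigma,\sigma')$ are coordinates on the graph of $\beta^j$ there. Modulo $O(h^\infty)$, the kernel of $W_\delta$ therefore has the local form

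$$
(2\pi h)^{-3/2}\iint e^{i(s'\sigma'-s\sigma-S(\sigma',\sigma))/h}\,c(\sigma',\sigma;h)\,d\sigma\,d\sigma',
$$

with a bounded, compactly supported symbol $c$. It follows that $|(W_\delta e^{iks},e^{ils})_{\Gamma_s}|\le C_\delta h^{1/2}$ for all $k,l$. Since $g$ has $O(h^{-2/5})$ Fourier modes,

$$
|(W_\delta g,g)_{\Gamma_s}|\le C_\delta h^{1/2-2/5}\to0.
$$

Thus $m(\{q_j\})=0$, and by invariance the whole orbit is null. For each $j$ the nondegenerate paths are isolated, so there are only countably many of them. □

### 4.4 A geometric inequality

**Lemma 4.5** *Under (H2), $m_\pm(\mathcal N)=m_\pm(\mathcal N\cap\mathcal O)$ and*

$$
\int H\,dm_\pm\le3\rho\int_{\sigma\ne0}\frac{dm_\pm}{Z_\pm(\sigma)}.
$$

*Proof.* The first statement was proved in Lemma 4.4. We prove the inequality separately on $\mathcal O$ and on its complement.

On $\mathcal O$, hypothesis (H2) and Lemma 4.4 allow us to discard the paths of weight $\mathsf w<4$. For any other path, sum over the $2j$ points of its orbit. By (4.1),

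$$
\sum\eta H\le\frac{\pi\rho}2\Big(2+2\sum_{i=1}^{j-1}\sin\alpha_i\Big)\le\pi\rho(1+\mathsf w).
$$

Each oblique reflection occurs with both signs of $\sigma$, so

$$
3\rho\sum_{\sigma\ne0}\frac{\eta}{Z_\pm}=3\rho\Big(\frac13+1\Big)\mathsf w=4\rho\mathsf w.
$$

Since $\pi(1+\mathsf w)\le4\mathsf w$ for $\mathsf w\ge4$, integration against the invariant measure $\tilde m_\pm$, for each $j$, proves the inequality on $\mathcal O$.

The sum of $\eta P^\sharp$ over a periodic orbit telescopes to zero. Hence Lemma 4.3(b) remains true when $m_\pm$ is restricted to the complement of $\mathcal O$, where $\mathcal N$ is null. By $C^1$ approximation with trigonometric polynomials, it holds for every smooth function $P$ on the unit circle.

Choose $P(\tau(\vartheta))$ to be a primitive of $\rho-H(\vartheta)$, which is periodic. Convexity gives $H(\vartheta+t)+H(\vartheta-t)\ge2H(\vartheta)\cos t$, and so

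$$
\frac1{2\sin\alpha}\int_{-\alpha}^\alpha H(\vartheta+t)\,dt\ge H(\vartheta),\qquad0<\alpha<\pi/2.
$$

If $\sigma=\cos\alpha$, then $\sigma\tau\pm\eta\nu=\tau(\vartheta\mp\alpha)$. Using $\alpha\le\tan\alpha$, we get

$$
P^\sharp=\frac1{2\sin\alpha}\int_{-\alpha}^\alpha\big(H(\vartheta+t)-\rho\big)\,dt\ge H-\frac\rho\sigma.
$$

If $\sigma=-\cos\alpha$, then $\sigma\tau\pm\eta\nu=\tau(\vartheta+\pi\pm\alpha)$. By (4.1), $H(\vartheta)+H(\vartheta+\pi)\le\pi\rho$, whence

$$
P^\sharp=\frac1{2\sin\alpha}\int_{-\alpha}^\alpha\big(\rho-H(\vartheta+\pi+t)\big)\,dt\ge H-\frac{(\pi-1)\rho}{|\sigma|}.
$$

Both inequalities extend to $|\sigma|=1$ by continuity. Now $Z_+=3\sigma$ for $\sigma>0$, $Z_+=|\sigma|$ for $\sigma<0$, and $\pi-1<3$. Thus

$$H-P^\sharp\le3\rho/Z_+\quad\text{for }0<|\sigma|\le1,$$

and integration proves the claim for $m_+$. For $m_-$, replace $P(x)$ by $-P(-x)$, which changes $P^\sharp(s,\sigma)$ into $P^\sharp(s,-\sigma)$. □

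*Proof of Theorem 4.1.* Let $a\in C_0^\infty(\mathbb R\setminus\{0\})$ with $0\le a\le1$. Test (4.3) with $\varphi=\mathcal Lb$, where $b_\pm=i(a/Z_\pm)(hD)f_\pm$. The inertial term is $O(h)$ by (3.1). From (4.3) and (3.2),

$$
(\nabla u,\nabla\varphi)_{\Omega_f}\to\sum_\pm\int\frac a{Z_\pm}\,dm_\pm,\qquad h\|\nabla\varphi\|_{\Omega_f}^2\to\sum_\pm\int\frac{a^2}{Z_\pm}\,dm_\pm.
$$

Use $\omega\|\nabla u\|_{\Omega_f}^2\ge2\operatorname{Re}(\nabla u,\nabla\varphi)_{\Omega_f}-h\|\nabla\varphi\|_{\Omega_f}^2$ and let $a$ increase to $1$. Lemmas 4.5 and 4.3(a) give

$$
\liminf\omega\|\nabla u\|_{\Omega_f}^2\ge\sum_\pm\int_{\sigma\ne0}\frac{dm_\pm}{Z_\pm}\ge\frac2{3\rho}=\gamma.\qquad\square
$$

## 5. Stability below the threshold

*Proof of Theorem 2.1(i).* By Lemma 2.3, applied with $(1+\theta)/2$ in place of $\theta$, it suffices to show that $\limsup_{\varepsilon\to0}\mu_*G_\varepsilon\le1$.

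If this fails, there are $\theta'<1$ and solutions of (2.3) with $\varepsilon\to0$, $\|v\|_{\Omega_s}=1$ and $\|F\|_{\Omega_s}\le\theta'\mu_*$. The real and imaginary parts of (2.3) with $\varphi=\xi$ give

$$
\begin{aligned}
\|\nabla u\|_{\Omega_f}^2+\varepsilon\|\nabla v\|_{\Omega_s}^2&\le\theta'\mu_*,\\
\|v\|_{1,\Omega_s}^2&=\omega^2(1+o(1))+o(\omega).
\end{aligned}\tag{5.1}
$$

In particular, $\liminf\omega\ge1$.

Suppose first that $\omega\to\omega_0<\infty$ along a subsequence. Then $u\to0$ in $H^1$, and a subsequence of $v$ converges weakly in $H^1$ to some $v_*\in H_0^1(\Omega_s)^2$ of unit $L^2$ norm. With $k^2=\omega_0^2-1$, the limit satisfies

$$(\nabla v_*,\nabla\varphi)_{\Omega_s}=k^2(v_*,\varphi)_{\Omega_s}\quad\text{whenever }\int_{\Gamma_s}\varphi\cdot\nu=0.$$

Thus $k>0$, $-\Delta v_*=k^2v_*$ and $\partial_\nu v_*=c\nu$ for a constant $c$. Rellich's identity shows that $c\neq0$. For every unit vector $e$, Green's formula gives

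$$
0=\int_{\Gamma_s}\nu\,e^{-ikx\cdot e}\,ds=-ik\,e\int_{\Omega_s}e^{-ikx\cdot e}\,dx,
$$

which contradicts (H1).

Hence $\omega\to\infty$. By (5.1), $\varepsilon\omega^2\le C\varepsilon^{1/3}$, so $\varepsilon\le Ch^3$ and $\|F\|_{\Omega_s}\le Ch$. Theorem 4.1 applies, and (5.1) and (1.2) give

$$
\theta'\mu_*\ge(1-o(1))\Big(\frac\gamma\omega+\varepsilon\omega^2\Big)\ge(1-o(1))\mu_*.
$$

This is impossible. □

## 6. Growth above the threshold

### 6.1 Whispering gallery modes

We recall the classical construction of Dirichlet quasimodes (Keller & Rubinow, 1960; Babič & Buldyrev, 1991). Let $n\in(2\pi/L)\mathbb N$, $\delta=n^{-1/3}$ and $Y=-y/\delta^2$. We seek

$$
\phi=\delta^{-1}\chi(y)e^{i(ns+\Theta(s)/\delta)}\sum_j\delta^j\phi_j(s,Y),\qquad\Lambda=\delta^{-6}+\delta^{-4}\sum_jc_j\delta^j,
$$

with $\Theta$ and $\phi_j$ smooth and periodic in $s$, and $\phi_j$ of Schwartz class in $Y\ge0$ with $\phi_j(s,0)=0$. After conjugation by the exponential, $\delta^4(\Delta+\Lambda)$ has the expansion

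$$
(\partial_Y^2-2\kappa Y-2\Theta'+c_0)+\delta(2i\partial_s+c_1)+\sum_{j\ge2}\delta^j(T_j+c_j),
$$

where the differential operators $T_j$ have coefficients polynomial in $Y$.

Let $-\mathsf a$ be the first zero of the Airy function. Choose $c_0>0$ and $\Theta$ so that $c_0-2\Theta'=\mathsf a(2\kappa)^{2/3}$. For each $s$, the leading operator then has a one-dimensional kernel, spanned by a real function $\phi_0(s,\cdot)$ of unit norm. Take $c_1=0$.

For $j\ge1$, let $g_j(s)$ be the coefficient of $\phi_0$ in $\phi_j$. The solvability condition at order $\delta^{j+1}$ prescribes $2ig_j'+c_{j+1}$ in terms of earlier quantities. It has a periodic solution when $c_{j+1}$ is the mean of the prescribed function.

We truncate at a sufficiently high order and normalize $\|\phi\|_{\Omega_s}=1$. By Green's identity, $\operatorname{Im}\Lambda$ is no larger than the residual, so we may replace $\Lambda$ by its real part. With $\omega^2=\Lambda+1$ and $h=1/\omega$, we obtain

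$$
\|(\Delta+\Lambda)\phi\|_{H_h^1}=O(h),\qquad\omega=n+\tfrac12c_0n^{1/3}+o(1).\tag{6.1}
$$

We now couple these modes to the fluid.

**Lemma 6.1** *For these frequencies there are $\xi\in V$ with $v=\phi\,\mathbf e_++o(1)$ in $L^2$, $\|v\|_{1,\Omega_s}=O(\omega)$ and $\|u\|_{\Omega_f}=o(1)$ that have the following property. If $\varepsilon\le Ch^3$ and $\lambda=\zeta+i\omega$ with $0\le\zeta\le C$, then*

$$
\big|A_\lambda(\xi,\varphi)-(2\zeta+\gamma h+\varepsilon\omega^2)(v,\varphi)_{\Omega_s}\big|\le o(h+\zeta)\|\varphi\|_{\Omega_s}+Ch\|\nabla\varphi\|_{\Omega_f}\quad\forall\varphi\in V.
$$

*Proof.* Since $\int_{\Gamma_s}\kappa=L/\rho$, there is a periodic $g$ with $g'=1/\rho-\kappa$. Extend $X=\nu+g\tau$ smoothly to $\overline\Omega_s$. On $\Gamma_s$ we have $\tau\cdot\partial_sX=1/\rho$.

The function $\phi$ concentrates at $\Gamma_s$, and $h^2\nabla^2\phi=-(\tau\otimes\tau)\phi+o(1)$ in $L^2$. Commuting $\Delta$ with $X\cdot\nabla$ therefore gives

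$$
h^2(\Delta+\Lambda)(X\cdot\nabla\phi)=-\frac2\rho\phi+o(1).
$$

Put $v=(\phi+\tfrac i3h^2X\cdot\nabla\phi)\mathbf e_+$ and $f=h\partial_\nu\phi\,\mathbf e_+$. Then

$$
(\Delta+\Lambda)v=-i\gamma v+o(1),\qquad v|_{\Gamma_s}=\frac{ih}3f,\qquad h\partial_\nu v=f+O(h),\tag{6.2}
$$

with errors in $L^2(\Omega_s)$ and $L^2(\Gamma_s)$, respectively.

Here $f_-=0$, and $f_+$ is $e^{i(ns+\Theta/\delta)}$ times a function bounded in $C^\infty$. Its part with frequencies $|k-n|>n^{1/2}$ is thus $O(h^\infty)$ in every Sobolev norm. We change $v$ and $f$ by $O(h^\infty)$ to remove this part, and set $b=v|_{\Gamma_s}$ and $u=\mathcal Lb$.

On the remaining frequencies, $Z_+(k)=3\omega(1+O(h^{1/2}))$. Hence $Z_+(D)b_+=if_++O(h)$ in $H^{-1/2}(\Gamma_s)$. Since $\|b\|_{\Gamma_s}=O(h)$, Lemma 3.1 gives

$$
\lambda(u,\varphi)_{\Omega_f}+(\nabla u,\nabla\varphi)_{\Omega_f}=i(f,\varphi)_{\Gamma_s}+O(h)\|\nabla\varphi\|_{\Omega_f}.
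$$

In the solid we integrate by parts, using (6.2) and $\lambda^{-1}=-ih+\zeta h^2+O(\zeta^2h^3)$. The boundary term is

$$((\varepsilon+\lambda^{-1})\partial_\nu v,\varphi)_{\Gamma_s}=-i(f,\varphi)_{\Gamma_s}+O(h)\|\varphi\|_{\Gamma_s},$$

and its leading part cancels that of the fluid. The interior term is

$$
(\lambda+\lambda^{-1})v-(\varepsilon+\lambda^{-1})\Delta v=(2\zeta+\gamma h+\varepsilon\omega^2)v+o(h+\zeta).\qquad\square
$$

### 6.2 Tuning to the delay

*Proof of Theorem 2.1(ii).* Write $\mu=\mu_\varepsilon$. The minimum in (1.2) is attained at $\omega_*=(\gamma/2\varepsilon)^{1/3}$.

Given $\delta>0$, the admissible $n$ with $|e^{inr}-1|<\delta$ form a set with bounded gaps. As $n$ runs through this set in $[\omega_*,(1+\delta)\omega_*]$, the phase $\frac12c_0rn^{1/3}$ moves in steps tending to zero, and its total increase tends to infinity. By (6.1) and a diagonal argument, we can choose $n=n(\varepsilon)$ so that

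$$
\omega/\omega_*\to1,\qquad e^{-i\omega r}+\operatorname{sgn}\mu\to0.
$$

Then $d:=\gamma h+\varepsilon\omega^2=(1+o(1))\mu_*$. Let $\zeta>0$ solve $2\zeta+d=|\mu|e^{-\zeta r}$. We have

$$
\frac{|\mu|-d}{2+|\mu|r}\le\zeta\le\frac{|\mu|}2,
$$

so $\zeta$ is comparable to $|\mu|$ and $\zeta\ge ch$. For $\lambda=\zeta+i\omega$ it follows that $2\zeta+d=-\mu e^{-\lambda r}+o(\zeta)$. Lemma 6.1 gives

$$
A_\lambda(\xi,\varphi)+\mu e^{-\lambda r}(v,\varphi)_{\Omega_s}=R(\varphi),\qquad|R(\varphi)|\le o(\zeta^{1/2})\big(\operatorname{Re}A_\lambda(\varphi,\varphi)\big)^{1/2},
$$

because

$$\operatorname{Re}A_\lambda(\varphi,\varphi)=\zeta\|\varphi\|_\Omega^2+a_\varepsilon(\varphi,\varphi)+\zeta|\lambda|^{-2}\|\varphi\|_{1,\Omega_s}^2.$$

The solution $\xi'$ of $A_\lambda(\xi',\cdot)=R$ therefore satisfies $\|\xi'\|_\Omega+h\|v'\|_{1,\Omega_s}=o(1)$. For $\hat\xi=\xi-\xi'$ we have exactly

$$
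A_\lambda(\hat\xi,\varphi)+e^{-\lambda r}(\mu\hat v+\mu v',\varphi)_{\Omega_s}=0\quad\forall\varphi\in V.
$$

Since $\mathbf e_+\cdot\mathbf e_+=0$, the Gram matrix of $\operatorname{Re}\hat v$ and $\operatorname{Im}\hat v$ tends to $\frac12I$. Hence there is a real operator $K_\varepsilon$ of rank at most two with $K_\varepsilon\hat v=\mu v'$ and $\|K_\varepsilon\|=o(|\mu|)$. The pair

$$
\xi(t)=\operatorname{Re}(e^{\lambda t}\hat\xi),\qquad w(t)=\operatorname{Re}(\lambda^{-1}e^{\lambda t}\hat v)
$$

solves (1.1) with $B=\mu I+K_\varepsilon$. It satisfies $\int_{\Gamma_s}w\cdot\nu=0$, $\mathcal E(0)\le C$ and $E(t)\ge\frac14e^{2\zeta t}$.

Finally, solve (1.1) with $B=\mu I$ and the same data, and let $\tilde E$ be the energy of the difference of the two solutions. By (2.2),

$$
\tilde E(t)^{1/2}\le|\mu|\int_0^t\tilde E^{1/2}+C\|K_\varepsilon\|\,te^{\zeta t}.
$$

For fixed $T$, Gronwall's lemma gives $\tilde E(T/\zeta)\to0$. Thus $\liminf M(\varepsilon,r,\mu I)\ge ce^{2T}$ with $c$ independent of $T$. Since $T$ is arbitrary, the proof is complete. □

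## 7. Examples

### 7.1 Nearly circular bodies

A normal path with $j=1$ is a chord perpendicular to $\Gamma_s$ at both ends. In the line coordinates of Lemma 4.3, the curves $\ell_+(\mathcal N)$ and $\ell_-(\mathcal N)$ are the graphs of $-H'(t)$ and $H'(t+\pi)$. These chords therefore correspond to the critical points of the width $H(t)+H(t+\pi)$, and the two notions of nondegeneracy agree.

If $\Gamma_s$ is sufficiently $C^1$-close to a circle, every normal path with $j\ge2$ has $\tan\alpha_1\ge4$. For such bodies, (H2) says exactly that the width is a Morse function. This is an open and dense condition.

Hypothesis (H1) holds whenever $\Gamma_s$ is not real analytic (Williams, 1981). Hence both hypotheses hold for a $C^\infty$-dense set of nearly circular bodies. Note that (H1) excludes more than discs, in view of the convex counterexamples to the Pompeiu conjecture in Guo (2026).

### 7.2 Ellipses

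Let $\Omega_s$ be an ellipse with semiaxes $a>b$. The Fourier transform of its indicator is $2\pi abJ_1(z)/z$ with $z=(a^2k_1^2+b^2k_2^2)^{1/2}$. On a circle, $z$ fills an interval, so (H1) holds. The width is a Morse function, so the two axes are nondegenerate.

Every other normal path has a confocal hyperbola

$$\frac{x_1^2}{a^2-t}+\frac{x_2^2}{b^2-t}=1,\qquad b^2<t<a^2,$$

as its caustic. Away from the vertices, $t$ is a local coordinate on $\mathcal N$. Put $\Pi(x)=|(a^2-x)(b^2-x)(t-x)|^{-1/2}$. By Jacobi's separation of variables, the elliptic coordinates $t_1\in[0,b^2]$ and $t_2\in[t,a^2]$ satisfy $\Pi(t_1)|dt_1|=\Pi(t_2)|dt_2|$ along the path.

On each chord, $t_1$ runs from $0$ to $b^2$ and back. A reflection is normal exactly when it occurs at $t_2=t$. Hence there is an angle variable, integer valued exactly on $\mathcal N$, which $\beta$ shifts by

$$
R(t)=\frac{\int_0^{b^2}\Pi}{\int_t^{a^2}\Pi}=\frac{\int_0^{b^2}\Pi}{\int_{-\infty}^{b^2}\Pi}.
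$$

The second equality is the equality of the two real periods of the elliptic integral. The function $\partial_t\log\Pi=-1/(2(t-x))$ is strictly decreasing in $x<b^2$, so $R'(t)<0$. All normal paths are therefore nondegenerate, and Corollary 2.2 applies to every noncircular ellipse.

### 7.3 The disc

The numerical experiments in Peralta & Kunisch (2020) use a disc, and this case is exceptional. Let $\Omega_s=\{|x|<R\}$, $J_1(kR)=0$ with $k>0$, and $\omega_0^2=k^2+1$. With $u=0$ and a spatially constant pressure, the field $w=e^{\lambda t}J_1(k|x|)\,x/|x|$ solves (1.1) for $B=\mu I$ whenever

$$
\lambda^2+\varepsilon k^2\lambda+\omega_0^2+\mu\lambda e^{-\lambda r}=0.
$$

For $\mu=c\varepsilon$, the implicit function theorem gives a root

$$\lambda=i\omega_0-\tfrac\varepsilon2(k^2+ce^{-i\omega_0r})+O(\varepsilon^2).$$

For small $\varepsilon$ it is unstable if $-c\cos(\omega_0r)>k^2$. Together with Lemma 2.3 and $G_\varepsilon\le C/\varepsilon$, this shows that $\mu_c(\varepsilon,r)$ is of order $\varepsilon$, provided $\cos(\omega_0r)\ne0$ for at least one such $k$. For these delays, any fixed nonzero eccentricity raises the order of the threshold from $\varepsilon$ to $\varepsilon^{1/3}$.
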